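\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,algorithm,algpseudocode,enumitem,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nonparametric Deconfounding of Time Series from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

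\begin{abstract}
A linear causal effect between two time series can be estimated despite a hidden confounder if the confounder is sparse in the frequency domain. We show that neither linearity nor the frequency domain is needed when the covariate is a diffusion. Our main result is an uncertainty principle that holds simultaneously for all measurable functions of a Brownian path. It implies that one trajectory identifies every measurable causal function, up to a constant, whenever the confounder lies in a class of metric entropy $o(\varepsilon^{-2})$. The confounder may depend on the covariate in any way, and the entropy threshold is sharp. For an $\alpha$-smooth causal function, $\alpha\ge1$, and a confounder that is $s$-sparse in an arbitrary dictionary of size $p$, we obtain the rate $n^{-\alpha/(2\alpha+1)}+s\log(np)/\sqrt n$. For the cosine basis we prove a lower bound and give a polynomial-time algorithm. Both match this rate up to logarithmic factors in the second term.\\

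\noindent\textbf{KEYWORDS:}\\
\noindent Causal inference, confounding, diffusion processes, minimax rates, nonparametric regression
\end{abstract}

\section{Introduction and Related Work}

In the environmental sciences one often observes a single realization of an exposure $X$ and a response $Y$, both of which are driven by an unrecorded process $U$ \citep[e.g.,][]{mahecha}. \citet{schur} study the model $Y_t=X_t^\top\beta+U_t+\eta_t$ with a confounder that is sparse in a known orthonormal basis. In that basis the confounded coordinates are outliers, and their method DecoR removes them by robust regression. They list nonlinear effects as an open direction.

This paper treats the model
\begin{equation}\label{eq:intro}
Y_t=f(X_t)+U_t+\eta_t
\end{equation}
with an unknown function $f$. Here even identification is in doubt. For a linear effect, it suffices that one observed vector, $X$, is far from sparse. In \eqref{eq:intro}, the same must hold for $g(X)$ for \emph{every} nonconstant $g$, including functions tailored to the realized path. This can fail completely: if the path is strictly monotone, then every function of time is a function of $X_t$.

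We prove that it holds for diffusions, whose paths keep returning to the levels that they visit. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item If $g(X)$ is within $\varepsilon$ of one of $e^{M}$ fixed functions of time, then $g$ is within order $\varepsilon$ of a function whose total variation is of order $\varepsilon\sqrt M$. No regularity is required of $g$ or of the functions of time (Theorem~\ref{thm:up}).
\item Every measurable $f$ is identified if the class of confounders has metric entropy $o(\varepsilon^{-2})$. This cannot be weakened to $c\,\varepsilon^{-2}$ for any $c>0$ (Theorem~\ref{thm:id} and Proposition~\ref{prop:sharp}). Sparse confounding and smooth confounding are two instances of this condition.
\item Compared with unconfounded nonparametric regression, an $s$-sparse confounder costs at most an additive term $s\log(np)/\sqrt n$. This holds for any dictionary of size $p$, and the term does not grow with the dimension of the model for $f$ (Theorem~\ref{thm:ls}). In the cosine basis, up to logarithms, this cost is attained in polynomial time (Theorem~\ref{thm:fast}) and cannot be avoided (Theorem~\ref{thm:lower}).
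\end{enumerate}

The closest work is \citet{schur}. They suggest feature expansions and kernels for nonlinear effects, and to our recollection a basis expansion variant has since been explored together with P.~Blieske. We claim no novelty for that idea. The issue that we resolve is the separation of an infinite-dimensional space of features from the confounder.

Related questions arise in spatial confounding, mostly for linear effects \citep{paciorek,dupont,guan,burman}. \citet{datta} characterize when the slope between two Gaussian random fields is consistently estimable. \citet{gilbert} identify effects nonparametrically, but they need a component of the exposure that is not a function of location, and a continuous trajectory has none. \citet[Theorem~6]{huang} considers smooth nonlinear effects under Cameron--Martin negligible confounding. The results there include impossibility for smooth covariates and consistency in parametric families. If $f$ and $U$ are continuously differentiable, identification in \eqref{eq:intro} also follows from quadratic covariations. We are not aware of earlier results for arbitrary $f$ under an entropy condition, or of minimax rates for nonparametric effects under sparse confounding.

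Several of our tools are classical. The link between uncertainty principles and signal separation is due to \citet{donoho}. For the single function $g(x)=x$, Theorem~\ref{thm:up} follows from the Brownian small ball estimate and the inequality of \citet{anderson}; see \citet{kuelbs} for the connection with entropy. What is new is the uniformity in $g$. The adaptive partition in its proof is in the spirit of \citet{birman}. Our estimators use undersmoothing \citep{rice}, the hard thresholding iteration of \citet{bhatia}, and the removal of high-leverage points \citep{dunagan,pensia}. The lower bound uses the matching of characteristic functions of \citet{cai} and \citet{kotekal}.

Section~\ref{sec:setting} describes the model and the estimators. Section~\ref{sec:id} is about identification and Section~\ref{sec:est} about estimation. All proofs are in Appendix~\ref{app:proofs}.

\section{Deconfounding Nonlinear Effects}\label{sec:setting}

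\begin{setting}\label{set:main}
Let $X=(X_t)_{t\in[0,1]}$ and $U=(U_t)_{t\in[0,1]}$ be real-valued processes with an arbitrary dependence, and let $f:\R\to\R$ be Borel. For $t_i\coloneqq i/n$ we observe $X^n\coloneqq(X_{t_1},\dots,X_{t_n})$ and
\[
Y^n=f(X^n)+U^n+\eta,
\]
where $f$ acts entrywise, $U^n\coloneqq(U_{t_1},\dots,U_{t_n})$, and $\eta\sim\mathcal N(0,\sigma^2\Id)$ is independent of $(X,U)$.
\end{setting}

If this equation is structural and $U$ is not affected by interventions on $X$, then $f(x)-f(x')$ is the causal effect on $Y_t$ of setting $X_t$ to $x$ instead of $x'$.

\begin{assumption}[Diffusive covariate]\label{ass:X}
We have $X_t=\Psi(Z_t)$, where $\Psi$ is an increasing bi-Lipschitz bijection of $\R$, and the law of $Z$ is absolutely continuous with respect to that of a Brownian motion with some initial distribution.
\end{assumption}

Neither $\Psi$ nor the law of $Z$ needs to be known. The assumption covers Brownian motion and Ornstein--Uhlenbeck processes. More generally, it covers $dX_t=b_t\,dt+\varsigma(X_t)\,dW_t$, where $\varsigma\in C^1$ lies between two positive constants and $b$ is any progressively measurable process with $\int_0^1b_t^2\,dt<\infty$ almost surely. This follows by taking $\Psi^{-1}(x)=\int_0^x1/\varsigma$ and applying \citet[Theorem~7.4]{liptser}. In particular, the confounder may drive the drift.

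One can only learn $f$ where the path has been, and only up to a constant. After an affine change of units, we take $I\coloneqq[0,1]$ as the interval of interest and define
\[
\Omega_I\coloneqq\Big\{\min_tX_t<0,\ \max_tX_t>1\Big\},\qquad
\|g\|_I\coloneqq\inf_{c\in\R}\|g-c\|_{L^2(I)} .
\]

\subsection{Two Estimators}

On $\R^n$ we use $\langle v,w\rangle_n\coloneqq n^{-1}\sum_iv_iw_i$. A \emph{dictionary} is any deterministic family of $p$ vectors in $\R^n$, and $\Sigma_s$ is the set of linear combinations of at most $s\ge1$ of them. Let $H$ be the Sobolev space with norm $\|g\|_H^2\coloneqq\int_\R(g^2+g'^2)$. Its reproducing kernel is $\frac12e^{-|x-y|}$, and $\|g\|_\infty\le\|g\|_H$. Put
\[
\mu\coloneqq\log(n)/n .
\]
The user chooses a space $\mathcal F\subset L^2(I)$ of dimension $m\le n$ that contains the constants. We write $\Pi g$ for the orthogonal projection of $g|_I$ onto $\mathcal F$, and $Dg\coloneqq\Pi g-\int_Ig$.

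The first estimator fits an undersmoothed function jointly with a sparse confounder, and smooths afterwards:
\begin{equation}\label{eq:ls}
(\hat g,\hat u)\in\argmin_{g\in H,\,u\in\Sigma_s}\|Y^n-g(X^n)-u\|_n^2+\mu\|g\|_H^2,
\qquad \hat f_{\mathrm{LS}}\coloneqq\Pi\hat g .
\end{equation}
Like the brute force version of DecoR, it searches over all supports.

The second estimator avoids this search. It uses the orthonormal \emph{cosine basis}, given by $\phi_0\equiv1$ and $\phi_k(i)=\sqrt2\cos(\pi k(i-\frac12)/n)$ for $1\le k<n$. For $S\subseteq\{0,\dots,n-1\}$ define
\[
y_k\coloneqq\langle Y^n,\phi_k\rangle_n,\qquad
a_k\coloneqq\frac1{2n}\sum_{i=1}^n\phi_k(i)e^{-|\,\cdot\,-X_{t_i}|}\in H,\qquad
A_S\coloneqq\mu\Id+\sum_{k\notin S}a_k\otimes a_k .
\]
Then $\langle a_k,g\rangle_H=\langle g(X^n),\phi_k\rangle_n$. Given a guess $v$ for the coefficients of the confounder, ridge regression on the frequencies outside $S$ yields
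\[
g_S(v)\coloneqq A_S^{-1}\sum_{k\notin S}(y_k-v_k)a_k .
\]
Let $\mathrm{HT}_s$ set all but the $s$ entries of largest modulus to zero. Algorithm~\ref{alg} first discards frequencies of large leverage or influence, without using $Y^n$. It then runs a robust regression on the remaining ones.

\begin{algorithm}[h]
\caption{Trimming and hard thresholding}\label{alg}
\begin{algorithmic}
\Require $X^n$, $Y^n$, sparsity bound $s$, space $\mathcal F$
\State $S\gets\emptyset$, $v\gets0$
\While{some $k\notin S$ has $\langle a_k,A_S^{-1}a_k\rangle_H>1/(6s)$ or $\|DA_S^{-1}a_k\|^2_{L^2(I)}>\log^3n$}
\State add the smallest such $k$ to $S$
\EndWhile
\For{$j=1,\dots,\lceil\log_2(n(1+\|Y^n\|_n))\rceil$}
\State $v\gets\mathrm{HT}_s\big((y_k-\langle a_k,g_S(v)\rangle_H)_{k\notin S}\big)$
\EndFor
\State \Return $\hat f_{\mathrm{HT}}\coloneqq\Pi g_S(v)$
\end{algorithmic}
\end{algorithm}

The first loop has at most $n$ rounds. Once the $\Pi a_k$ are available, each round of either loop is linear algebra in the span of $a_0,\dots,a_{n-1}$. The running time is therefore polynomial.

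\section{Theoretical Guarantees for Identification}\label{sec:id}

\subsection{An Uncertainty Principle}

Let $\TV(h)$ be the total variation of $h$ on $I$. For $M\ge1$ define
\[
\K_M(g)\coloneqq\inf_h\Big\{\|g-h\|_{L^2(I)}+M^{-1/2}\,\TV(h)\Big\}.
\]
Since $\|h\|_I\le\TV(h)$, we have
\begin{equation}\label{eq:Ksd}
\|g\|_I\le\sqrt M\,\K_M(g).
\end{equation}

\begin{theorem}[Uncertainty principle]\label{thm:up}
There is a universal constant $C$ with the following property. Let $W$ be a Brownian motion with any starting point, and let $L$ be its occupation density on $[0,T]$. Fix $u\in L^2([0,T])$, $\lambda\in(0,1]$ and $M\ge1/\lambda$. With probability at least $1-e^{-M}$, if $\min_IL\ge\lambda$, then
\[
\K_M(g)\le\frac C\lambda\,\|g(W)-u\|_{L^2([0,T])}\qquad\text{for all Borel functions }g:\R\to\R .
\]
\end{theorem}

The number $\lambda$ plays the role of an overlap constant. The exponential bound permits a union bound over $e^{M/2}$ functions $u$, after which $u$ may depend on the path, too.

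No union bound over $g$ is possible, and the proof uses repeated visits instead. Suppose that $g(W)\approx u$ while the path sweeps a short interval. This determines $g$ on the interval in terms of the past. During the next sweep $g$ is thus essentially fixed, whereas the path is fresh. With probability bounded away from zero, the two then disagree with $u$, unless $g$ is nearly constant on the interval. A union bound is needed only over the families of intervals on which $g$ oscillates.

\subsection{The Threshold for Identification}

Identification concerns the noiseless, continuously observed model: do the paths of $X$ and $f(X)+U$ determine $f$? For a deterministic class $\U\subset L^2([0,1])$ with covering numbers $N(\U,\varepsilon)$, put
\[
\kappa(\U)\coloneqq\liminf_{\varepsilon\to0}\varepsilon\sqrt{\log N(\U,\varepsilon)} .
\]

\begin{theorem}[Identification]\label{thm:id}
Let Assumption~\ref{ass:X} hold and let $\kappa(\U)<\infty$. Almost surely, the following is true for all Borel functions $f,\tilde f$ and all $u,\tilde u\in\U$ such that
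\[
f(X_t)+u_t=\tilde f(X_t)+\tilde u_t\quad\text{for almost all }t .
\]
On every compact interval $J\subset(\min X,\max X)$, the difference $f-\tilde f$ agrees almost everywhere with a function of total variation at most $\Gamma_J\,\kappa(\U)$. Here $\Gamma_J<\infty$ depends only on $J$, $\Psi$ and the path. In particular, if $\kappa(\U)=0$, then $f-\tilde f$ is almost everywhere constant on the range of $X$.
\end{theorem}

The last conclusion extends to increasing countable unions of classes with $\kappa=0$. It thus covers all confounders of bounded variation, all H\"older confounders of order greater than $1/2$, all finite combinations of elements of a countable dictionary, and sums of these.

The next result shows that the threshold is sharp. It also recovers the sparsity condition $c_K=o(K)$ of \citet{schur}, now for arbitrary $f$, when the confounder is no rougher than Brownian motion.

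\begin{proposition}\label{prop:sharp}
Let $(\psi_k)_{k\ge1}$ be an orthonormal basis of $L^2([0,1])$. Let $\mathcal B(R)$ be the set of $u$ with $\sum_{k\ge K}\langle u,\psi_k\rangle^2\le R^2/K$ for all $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\kappa(\mathcal B(R))\le CR$. If $X$ is a standard Brownian motion and $\psi_k(t)=\sqrt2\sin((k-\frac12)\pi t)$, there is a random $\rho>0$ such that $\beta X\in\mathcal B(R)$ whenever $|\beta|\le\rho R$. The pairs $(f,u)=(\beta x,0)$ and $(0,\beta X)$ then yield the same data.
\item If $c_K=o(K)$, then $\kappa=0$ for the set of $u\in\mathcal B(R)$ that have at most $c_K$ nonzero coefficients among the first $K$, for all $K$.
\end{enumerate}
\end{proposition}

Further covariates can be treated as a part of the confounder.

\begin{corollary}[Additive effects]\label{cor:add}
Let the law of $X=(X^1,\dots,X^d)$ be absolutely continuous with respect to that of a $d$-dimensional Brownian motion, and let $\kappa(\U)=0$. Almost surely, if $\sum_jf_j(X^j)+u=\sum_j\tilde f_j(X^j)+\tilde u$ with $u,\tilde u\in\U$ and all $f_j,\tilde f_j$ locally of bounded variation, then each $f_j-\tilde f_j$ is almost everywhere constant on the range of $X^j$.
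\end{corollary}

\section{Guarantees for the Estimators}\label{sec:est}

Throughout this section, Setting~\ref{set:main} and Assumption~\ref{ass:X} hold, and $f$ is locally absolutely continuous with $f'\in L^2_{\mathrm{loc}}$. Let $B$ be the smallest $H$-norm of a function that agrees with $f$ on the range of $X$. The estimators use neither $B$ nor $\sigma$.

We say that a bound holds \emph{with high probability on $\Omega_I$} if the following is true. For each $\delta>0$ there are $C$ and $\bar n$ such that, for $n\ge\bar n$, the probability that $\Omega_I$ occurs and the bound fails is at most $\delta$. These constants depend only on $\delta$, $\Psi$ and the law of $Z$. Everything else may vary with $n$.

\begin{theorem}[Arbitrary dictionaries]\label{thm:ls}
Let $\Delta_s\coloneqq\min_{u\in\Sigma_s}\|U^n-u\|_n$. For every dictionary, with high probability on $\Omega_I$,
\[
\|\hat f_{\mathrm{LS}}-f\|_I\le\|f-\Pi f\|_{L^2(I)}+C\sigma\sqrt{\frac mn}
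+C(\sigma+B)\frac{s\log(np)}{\sqrt n}+C\sqrt{s\log(np)}\;\Delta_s .
\]
\end{theorem}

The first two terms are the usual bias and stochastic error without confounding. The last term vanishes under exact sparsity. There is no orthogonality, incoherence or eigenvalue condition, and no bound on the size of $U$.

\begin{theorem}[Polynomial time]\label{thm:fast}
Suppose that $U^n$ is $s$-sparse in the cosine basis, with a support that may depend on $X$. Then, with high probability on $\Omega_I$,
\[
\|\hat f_{\mathrm{HT}}-f\|_I\le\|f-\Pi f\|_{L^2(I)}+C(1+\sigma+B)\left(\sqrt{\frac mn}+\frac{s\log^5n}{\sqrt n}\right).
\]
\end{theorem}

\subsection{Example: H\"older Effects}

Fix $\alpha\ge1$ and $\sigma=1$. Let $\mathcal H^\alpha$ be the class of $1$-Lipschitz functions on $\R$ whose restriction to $I$ has H\"older norm of order $\alpha$ at most one. On $\Omega_I$, the quantity $B$ is then bounded in terms of the range of $X$. Let $\mathcal F$ consist of the piecewise polynomials of degree $\lfloor\alpha\rfloor$ on $\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals. For $U^n\in\Sigma_s$, Theorem~\ref{thm:ls} gives
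\[
\one_{\Omega_I}\|\hat f_{\mathrm{LS}}-f\|_I\in\mathcal O_\P\left(n^{-\alpha/(2\alpha+1)}+\frac{s\log(np)}{\sqrt n}\right)
\]
uniformly over $\mathcal H^\alpha$. In the cosine basis, Theorem~\ref{thm:fast} gives the same bound for $\hat f_{\mathrm{HT}}$ with $\log^5n$ in place of $\log(np)$. Both terms are necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ be a standard Brownian motion. There is $c=c(\alpha)>0$ such that, for all large $n$ and all $s\ge1$,
\[
\inf_{\hat f}\sup\ \P\left[\|\hat f-f\|_I\ge c\,n^{-\alpha/(2\alpha+1)}+c\min\Big\{1,\frac s{\sqrt n\log^2n}\Big\}\ \middle|\ \Omega_I\right]\ge\frac14 .
\]
The supremum is over $f\in\mathcal H^\alpha$, deterministic sets $G$ with $|G|\le s$, and joint laws of $(X,U^n)$ under which $U^n$ lies in the span of the cosines $(\phi_k)_{k\in G}$.
\end{theorem}

Up to logarithmic factors, there are thus three regimes in the cosine basis. For $s\le n^{1/(4\alpha+2)}$, the confounder has no effect on the rate. Between $n^{1/(4\alpha+2)}$ and $\sqrt n$, the rate is $s/\sqrt n$. Beyond $\sqrt n$, no estimator is uniformly consistent.

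\begin{remark}
The second term in Theorem~\ref{thm:lower} already arises for linear $f$. This does not contradict the rate $\sqrt{s\log(n/s)/n}$ of \citet{schur}. Their Assumption~2(ii) requires $2s+1$ coefficients of $X$, each of which has a square of at least $c'$ with probability $1-\delta$. By Parseval's identity, $(2s+1)c'(1-\delta)\le\sup_t\E X_t^2$. For Brownian motion, that assumption therefore allows only bounded $s$.
\end{remark}

\section{Summary and Future Work}

A diffusive covariate identifies an arbitrary causal function from one trajectory, as long as the confounder comes from a class of smaller metric entropy than Brownian paths. Under sparse confounding, the cost of estimation is the sum of the classical nonparametric rate and a term that is already present in the linear model.

Several questions remain open. The logarithmic factors in our upper and lower bounds differ. The polynomial-time guarantee is limited to the cosine basis, and we have not evaluated the algorithm on data. Our rates concern one covariate of Brownian roughness. Extending them to fractional processes or random fields requires a substitute for the strong Markov property.

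\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}\label{app:prelim}

Let $W$ be a Brownian motion on $[0,1]$ with occupation density $L$, so that $\int_0^1h(W_t)\,dt=\int hL$ for Borel $h\ge0$. We use the following standard facts \citep[Chapters~1 and~6]{morters}.
\begin{enumerate}[label=(F\arabic*)]
\item Almost surely, $L$ is continuous, and it is positive on $(\min W,\max W)$. These are the theorems of Trotter and Ray. Moreover, $\E\sup L<\infty$ \citep{barlow}.
\item The variable $L(W_0+x)$ has the law of $(|N|-|x|)_+$, where $N$ is standard normal.
\item Almost surely, $\omega_n\coloneqq\sup_{|t-t'|\le1/n}|W_t-W_{t'}|=\mathcal O(\sqrt\mu)$.
\end{enumerate}

Results for $W$ transfer to $X$ as follows. Let $J$ be a compact interval and write $\Psi^{-1}(J)=[a,a+r]$. Then $(W_{r^2t}-a)/r$ is a Brownian motion, and $y\mapsto\Psi(a+ry)$ is a bi-Lipschitz bijection from $I$ to $J$. This map preserves total variation, and it changes $L^2$ norms and occupation densities by bounded factors. Hence Theorem~\ref{thm:up} holds for $\Psi(W)$ and $J$ once $M\ge C/\lambda$, with $C$ depending on $\Psi$ and $J$.

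By absolute continuity, an event of sufficiently small probability for $W$ has small probability for $Z$, uniformly over events. So statements that hold almost surely, with probability tending to one, or with high probability pass from $\Psi(W)$ to $X$. From Appendix~\ref{app:id} on, $L$ and $\omega_n$ refer to $X$.

\subsection{A Local Lemma}

For a bounded interval $J$, let $g_J$ be the mean of $g$ on $J$ and let $\sd_J(g)\coloneqq\|g-g_J\|_{L^2(J)}$. Define
\[
e_g(J)\coloneqq\frac12\iint_{J\times J}(g(x)-g(y))^2\,dx\,dy=|J|\,\sd_J(g)^2 .
\]
This quantity is increasing in $J$.

\begin{lemma}\label{lem:local}
There is $c_0\in(0,1)$ with the following property. Let $W$ be a Brownian motion started at $x\in[0,1]$, and let $\zeta$ be the minimum of $2$ and its exit time from $(-2,3)$. Let $[0,1]\subseteq J\subseteq[-1,2]$ be an interval and let $u\in L^2([0,2])$. With probability at least $c_0$,
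\[
\int_0^\zeta\one_J(W_t)\,(g(W_t)-u_t)^2\,dt\ge c_0\,e_g(J)\qquad\text{for all }g\in L^2(J).
\]
\end{lemma}

\begin{proof}
Both sides are continuous in $g$ because the occupation density is bounded. The event can therefore be checked on a countable dense set and is measurable. We first prove two claims, for a sufficiently small universal $a\in(0,1)$.

\emph{Claim 1. With probability at least $a$, the path on $[0,1]$ stays in $(-2,3)$, ends in $[0,1]$, and has occupation density at least $a$ on $[-1,2]$.}

Start at $x_0\in\{0,\frac14,\frac12,\frac34,1\}$. With positive probability the path stays in $[-\frac74,\frac{11}4]$, visits $-\frac32$ and $\frac52$, and ends in $[\frac14,\frac34]$. By (F1), for small $a$ it does so and also has $L\ge a$ on $[-\frac54,\frac94]$ with probability at least $a$. A translation by at most $\frac18$ gives the claim for every $x\in[0,1]$.

\emph{Claim 2. Fix $\gamma\in L^2(J)$ and $v\in L^2([0,1])$. With probability at least $a$, the path on $[0,1]$ stays in $(-2,3)$, has occupation density at most $1/a$, and satisfies}
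\[
F(W)\coloneqq\int_0^1\one_J(W_t)(\gamma(W_t)-v_t)^2\,dt\ge a\,\sd_J(\gamma)^2 .
\]
For constant $\gamma$ the last condition is void, so it suffices to treat nonconstant $\gamma$. Applying one affine map to both $\gamma$ and $v$, we may assume $\gamma_J=0$ and $\sd_J(\gamma)=1$. Let $W'$ be an independent copy of $W$, and let $\ell,\ell'$ be the maxima of the two occupation densities. Let $\mathcal S$ be the event that both paths stay in $(-2,3)$, and put
\[
V\coloneqq\one_{\mathcal S}\int_0^1\one_J(W_t)\one_J(W'_t)(\gamma(W_t)-\gamma(W'_t))^2\,dt .
\]
Then $V\le2(\ell+\ell')$ and $V\le2F(W)+2F(W')$.

The transition density of Brownian motion killed outside $(-2,3)$ is positive and continuous. So for $t\in[\frac13,\frac23]$, the law of $W_t$ restricted to survival until time $1$ has a density of at least a universal $b>0$ on $[-1,2]$. Hence $\E V\ge\frac13b^2\cdot2e_\gamma(J)\ge2b_1$, where $b_1\coloneqq b^2/3$.

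Since $\E\ell<\infty$, there is a universal $\Lambda$ such that $V'\coloneqq V\one\{\ell,\ell'\le\Lambda\}$ has $\E V'\ge b_1$. As $V'\le4\Lambda$, we get $\P[V'\ge b_1/2]\ge b_1/(8\Lambda)$. On this event both paths survive, both occupation densities are at most $\Lambda$, and one of the paths has $F\ge b_1/8$. By symmetry, $W$ has these three properties with probability at least $b_1/(16\Lambda)$. This proves Claim~2.

\emph{Conclusion.} For $j=1,2$ put $R_j(g)^2\coloneqq\int_{j-1}^j\one_J(W_t)(g(W_t)-u_t)^2\,dt$. Fix a path on $[0,1]$ as in Claim~1. Its occupation density is bounded above and below on $J$. So $R_1$ has a minimizer $\gamma\in L^2(J)$, and by Pythagoras' theorem,
\[
R_1(g)^2\ge a\,\|g-\gamma\|^2_{L^2(J)}\qquad\text{for all }g .
\]
By the Markov property, we may apply Claim~2 with this $\gamma$ to the path on $[1,2]$. With overall probability at least $a^2$, we then have $\zeta=2$ and, for all $g$,
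\[
\sd_J(\gamma)\le a^{-1/2}R_2(\gamma)\le a^{-1/2}\big(R_2(g)+a^{-1/2}\|g-\gamma\|_{L^2(J)}\big).
\]
Consequently,
\[
\sd_J(g)\le\sd_J(\gamma)+\|g-\gamma\|_{L^2(J)}\le3a^{-3/2}\max\{R_1(g),R_2(g)\}.
\]
Since $|J|\le3$, the lemma holds with $c_0=a^3/27$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Let $W$ run forever and set $u=0$ after time $T$. Below, $Q$ denotes a closed dyadic subinterval of $I$. We write $rQ$ for the concentric open interval of length $r|Q|$, and $Q^*\coloneqq3Q\cap I$. The \emph{weight} of a finite family $\mathcal Q$ is $w(\mathcal Q)\coloneqq\sum_{Q\in\mathcal Q}|Q|^{-1}$. The family is \emph{separated} if the intervals $5Q$ are pairwise disjoint. Put $w_0\coloneqq C_1M/\lambda$, where $C_1$ is a large universal constant.

\paragraph{Step 1: trials for one family.}
Fix a separated family $\mathcal Q$ of weight $w\ge w_0$, and let $\zeta_0\coloneqq0$. Trial $i$ starts at the first time $\rho_i\ge\zeta_{i-1}$ at which $W$ lies in a member $Q_i$ of $\mathcal Q$. It ends at the time $\zeta_i$ at which $W$ leaves $5Q_i$, or at $\rho_i+2|Q_i|^2$ if this is earlier. These are finite stopping times, and $\zeta_i\to\infty$ by continuity of the path. Trial $i$ \emph{succeeds} if
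\begin{equation}\label{eq:success}
\int_{\rho_i}^{\zeta_i}\one_{Q_i^*}(W_t)(g(W_t)-u_t)^2\,dt\ge c_0\,e_g(Q_i^*)\qquad\text{for all }g\in L^2(I).
\end{equation}

Under the Brownian scaling that maps $Q_i$ to $[0,1]$, both sides of \eqref{eq:success} scale by $|Q_i|^2$. By the strong Markov property and Lemma~\ref{lem:local}, each trial succeeds with conditional probability at least $c_0$, given the past at time $\rho_i$. Its outcome is known at time $\zeta_i$.

Let $N\coloneqq\lceil\lambda w/4\rceil$. Call $\mathcal Q$ \emph{good} if at least $c_0N/2$ of the first $N$ trials succeed. By Chernoff's bound, $\mathcal Q$ fails to be good with probability at most $e^{-c_0N/8}\le e^{-2qw}$, where $q\coloneqq c_0\lambda/64$.

\paragraph{Step 2: all families.}
The probability that some separated family of weight at least $w_0$ is not good is at most
\[
e^{-qw_0}\sum_{\mathcal Q}e^{-qw(\mathcal Q)}\le e^{-qw_0}\prod_Q\big(1+e^{-q/|Q|}\big)
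\le\exp\Big(-qw_0+\sum_{j\ge0}2^je^{-q2^j}\Big)\le\exp\Big(-qw_0+\frac2q\Big).
\]
Since $1/\lambda\le M$, this is at most $e^{-M}$ for large $C_1$. From now on, assume that all these families are good and that $\min_IL\ge\lambda$.

For any such family, the first $N$ trials end by time $T$. Indeed, up to time $T$ the path spends at least time $\lambda|Q|$ in each $Q\in\mathcal Q$. By separation, it does so only during trials with $Q_i=Q$, and each of them lasts at most $2|Q|^2$. So at least $\lambda w/2$ trials start before $T$. At least $\lambda w/2-1$ of them end by $T$, and this number is at least $N$ because $\lambda w\ge C_1\ge8$.

\paragraph{Step 3: the intervals on which $g$ oscillates.}
Fix $g$ and let $\varepsilon\coloneqq\|g(W)-u\|_{L^2([0,T])}$. We may assume $\varepsilon<\infty$. Then $g\in L^2(I)$, because $L\ge\lambda$ on $I$. Fix $\tau>\varepsilon/\sqrt M$ and call $Q$ \emph{heavy} if $e_g(Q^*)>\tau^2$. The family $\mathcal Q_h$ of heavy intervals is finite, since $e_g(Q^*)\le3|Q|\,\|g\|^2_{L^2(I)}$.

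Every separated family of heavy intervals has weight less than $w_0$. Otherwise, we could sum \eqref{eq:success} over its successful trials, which do not overlap in time, and obtain
\[
\varepsilon^2\ge\frac{c_0N}2\,c_0\tau^2\ge\frac{c_0^2C_1}8M\tau^2>\varepsilon^2
\]
for $C_1\ge8/c_0^2$.

Now select intervals greedily from $\mathcal Q_h$. Take a shortest remaining $Q$ and delete all remaining $Q'$ with $5Q'\cap5Q\ne\emptyset$. At most $11$ intervals of each length are deleted, and none is shorter than $Q$. Their total weight is thus at most $22/|Q|$. The selected family is separated, and so $w(\mathcal Q_h)\le22w_0$.

\paragraph{Step 4: approximation of $g$.}
The maximal dyadic intervals that are not heavy form a finite partition $\mathcal P$ of $I$. Each member other than $I$ has a heavy parent. Hence $w(\mathcal P)\le1+4w(\mathcal Q_h)\le89w_0$. Let $h$ equal $g_Q$ on each $Q\in\mathcal P$. Then
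\[
\|g-h\|_{L^2(I)}^2=\sum_{Q\in\mathcal P}\frac{e_g(Q)}{|Q|}\le\tau^2w(\mathcal P).
\]
If $Q,Q'\in\mathcal P$ are adjacent and $|Q'|\le|Q|$, then both lie in $Q^*$ up to endpoints. By Jensen's inequality,
\[
(g_Q-g_{Q'})^2\le\frac1{|Q||Q'|}\iint_{Q\times Q'}(g(x)-g(y))^2\,dx\,dy\le\frac{e_g(Q^*)}{|Q'|^2}\le\frac{\tau^2}{|Q'|^2}.
\]
Therefore $\TV(h)\le2\tau w(\mathcal P)$, and $\K_M(g)\le\tau\sqrt{89w_0}+178\,\tau w_0/\sqrt M$. Letting $\tau\downarrow\varepsilon/\sqrt M$ gives $\K_M(g)\le C\varepsilon/\lambda$. \qed

\subsection{Proofs of Theorem~\ref{thm:id}, Proposition~\ref{prop:sharp} and Corollary~\ref{cor:add}}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
It suffices to treat intervals $J$ with rational endpoints. By Appendix~\ref{app:prelim}, we may assume that $X$ is a Brownian motion and that $J=I$. By (F1), we may work on the event $\{\min_IL\ge\lambda\}$ for a fixed rational $\lambda\in(0,1]$.

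Choose $\varepsilon_j\le2^{-j}$ along which the limit inferior $\kappa(\U)$ is attained, and choose minimal $\varepsilon_j$-covers $\U_j$. Apply Theorem~\ref{thm:up} with $M_j\coloneqq2\log|\U_j|+j$ to every difference of two elements of $\U_j$. The total failure probability is at most $e^{-j}$. By the Borel--Cantelli lemma, almost surely there is no failure for all large $j$.

Let $g\coloneqq f-\tilde f$. Then $g(X)=\tilde u-u$ is within $2\varepsilon_j$ of one of these differences, and so $\K_{M_j}(g)\le2C\varepsilon_j/\lambda$. Hence there are $h_j\to g$ in $L^2(I)$ with
\[
\TV(h_j)\le3C\varepsilon_j\sqrt{M_j}/\lambda\longrightarrow3\sqrt2\,C\kappa(\U)/\lambda .
\]
Helly's selection theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By scaling, let $R=1$. Let $K=2^l$. For $u\in\mathcal B(1)$, the coefficients with $k\ge K$ have norm at most $K^{-1/2}$. For $j<l$, those with $2^j\le k<2^{j+1}$ have norm at most $2^{-j/2}$. Cover block $j$ at radius $K^{-1/2}2^{-(l-j)}$. If the block has $d_j$ free coordinates, the volumetric bound shows that $\exp(Cd_j(l-j))$ points suffice. Together, these covers have radius at most $2K^{-1/2}$.

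Taking $d_j=2^j$ gives $\log N\le CK$, which is the bound in (i). In (ii), there are $e^{o(K)}$ possible supports. For each of them $d_j\le\min\{2^j,c_K\}$, and so $\sum_jd_j(l-j)=o(K)$ by dominated convergence. This gives $\kappa=0$.

Finally, the coefficients of Brownian motion in the sine basis are $N_k/((k-\frac12)\pi)$, with independent standard normal $N_k$. By the law of large numbers, $\sup_KK^{-1}\sum_{k\le K}N_k^2<\infty$. Summing over dyadic blocks gives $X\in\mathcal B(1/\rho)$ for a random $\rho>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:add}]
We may assume that $X$ is a Brownian motion. Fix $j$ and $R\in\mathbb N$, and condition on $X_0$ and on the coordinates other than $X^j$. The class
\[
\U_R\coloneqq\U+\Big\{\sum_{l\ne j}g_l(X^l):\ \text{each $g_l$ has sup-norm and total variation on $\R$ at most }R\Big\}
\]
is then deterministic. Its second summand has entropy $\mathcal O(1/\varepsilon)$, because uniformly bounded monotone functions have such entropy in $L^2$ of any probability measure \citep[Theorem~2.7.5]{vdv}. So $\kappa(\U_R)=0$. Apply Theorem~\ref{thm:id} to $X^j$ and $\U_R$ for all $j$ and $R$.
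\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

We first pass to discrete time. For $g\in H$ and $u\in\R^n$ put
\[
\mathcal E(g,u)\coloneqq\|g(X^n)-u\|_n^2+\mu\|g\|_H^2 .
\]

\begin{lemma}\label{lem:disc}
With high probability on $\Omega_I$, the following hold for all $g\in H$.
\begin{enumerate}[label=(\roman*)]
\item $\|g\|^2_{L^2(I)}+\int g^2L\le C\,\mathcal E(g,0)$.
\item $\K_{r\log(np)}(g)^2\le C\,\mathcal E(g,u)$ for all integers $r\ge1$ and all $u\in\Sigma_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1) and (F3), with high probability on $\Omega_I$ we have $\sup L\le C$, $\inf_IL\ge1/C$ and $\omega_n^2\le C\mu$. For $t\in(t_{i-1},t_i]$, the Cauchy--Schwarz inequality gives
\[
(g(X_t)-g(X_{t_i}))^2\le\omega_n\int_{|y-X_t|\le\omega_n}g'(y)^2\,dy .
\]
The integral of the right-hand side over $t\in[0,1]$ is at most $2\omega_n^2\sup L\,\|g\|_H^2$. Identify $u\in\R^n$ with the step function that equals $u_i$ on $(t_{i-1},t_i]$. Then
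\begin{equation}\label{eq:disc}
\|g(X)-u\|^2_{L^2([0,1])}\le C\,\mathcal E(g,u).
\end{equation}
The case $u=0$ gives (i).

For (ii), take a $1/n$-net of the unit sphere in each span of at most $r$ dictionary elements. Together with $0$, this gives at most $2(3np)^r$ vectors. Apply Theorem~\ref{thm:up} with $M=3r\log(np)$ to each of them, for every $r$. Under Brownian motion the total failure probability is $\mathcal O(n^{-2})$, so by Appendix~\ref{app:prelim} it tends to zero for $X$.

The conclusion of Theorem~\ref{thm:up} is homogeneous in $(g,u)$, so it holds for all multiples of the net vectors. Every $u\in\Sigma_r$ is close to such a multiple $u'$:
\[
\|u-u'\|_n\le\frac{\|u\|_n}n\le\frac{\|g(X^n)-u\|_n+\|g\|_H}n\le2\,\mathcal E(g,u)^{1/2}.
\]
Now (ii) follows from \eqref{eq:disc} and $\K_{M/3}\le\sqrt3\,\K_M$.
\end{proof}

In this proof and the next, we condition on $(X,U)$ and replace $f$ by the element of $H$ with norm $B$ that agrees with it on the range of $X$. Since $\mathcal F$ contains the constants,
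\begin{equation}\label{eq:split}
\|Dg\|_{L^2(I)}\le\|g\|_I,\qquad\|\Pi g-f\|_I\le\|f-\Pi f\|_{L^2(I)}+\|D(g-f)\|_{L^2(I)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Work on the event of Lemma~\ref{lem:disc}. Equip $\R^n\times H$ with the Hilbert norm $\|(v,g)\|^2\coloneqq\|v\|_n^2+\mu\|g\|_H^2$, and identify $v\in\R^n$ with $(v,0)$. Let $\iota g\coloneqq(g(X^n),g)$, so that $\mathcal E(g,u)=\|\iota g-u\|^2$. Let $P$ be the orthogonal projection onto the closed subspace $\iota H$, and let $P^\perp\coloneqq\Id-P$. Then \eqref{eq:ls} says that $\hat u$ minimizes $\|P^\perp(Y^n-u)\|$ over $\Sigma_s$, and that $\iota\hat g=P(Y^n-\hat u)$.

Let $u^*$ attain $\Delta_s$. We have
\[
Y^n=\iota f+u^*+\eta+b,\qquad b\coloneqq(U^n-u^*,-f),\qquad\|b\|\le\Delta_s+B\sqrt\mu .
\]
Put $w\coloneqq u^*-\hat u\in\Sigma_{2s}$. Comparing $\hat u$ with $u^*$ gives $\|P^\perp w\|^2\le2|\langle P^\perp w,\eta+b\rangle|$. The vector $P^\perp w$ lies in one of at most $p^{2s}$ subspaces of dimension at most $2s$, which do not depend on $\eta$. The projection of $\eta$ onto any one of them has norm above $\sigma(\sqrt{2s}+t)/\sqrt n$ with probability at most $e^{-t^2/2}$. Hence, with probability at least $1-1/n$,
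\begin{equation}\label{eq:perp}
\|P^\perp w\|\le2\|b\|+C\sigma\sqrt{s\log(np)/n}.
\end{equation}

Write $\hat g-f=g_1+g_2$, where $\iota g_1=Pw$ and $\iota g_2=P(\eta+b)$. Then $\mathcal E(g_1,w)=\|P^\perp w\|^2$. By \eqref{eq:Ksd} and Lemma~\ref{lem:disc}(ii),
\[
\|Dg_1\|_{L^2(I)}\le\|g_1\|_I\le C\sqrt{s\log(np)}\;\|P^\perp w\| .
\]
By Lemma~\ref{lem:disc}(i), the operator $D\iota^{-1}P$ has norm at most $C$. Its rank is at most $m$, so $\E\|D\iota^{-1}P\eta\|^2_{L^2(I)}\le C\sigma^2m/n$. By Markov's inequality, with high probability,
\[
\|Dg_2\|_{L^2(I)}\le C\sigma\sqrt{m/n}+C\|b\| .
\]
Combining these bounds with \eqref{eq:split} and \eqref{eq:perp} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

We need to know that high frequencies have small leverage.

\begin{lemma}\label{lem:lev}
With high probability on $\Omega_I$, we have $\langle a_k,A_\emptyset^{-1}a_k\rangle_H\le C(k+1)^{-1/2}\log^3n$ for all $k$.
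\end{lemma}

\begin{proof}
The left-hand side equals $\sup_g\langle g(X^n),\phi_k\rangle_n^2/\mathcal E(g,0)$. This is at most one, so we may assume $k\ge1$.

\emph{Step 1: short intervals.} We show that, with probability tending to one,
\begin{equation}\label{eq:short}
|\langle\one_J(X^n),\phi_k\rangle_n|\le Cn^{-1/2}k^{-1/4}\log n\qquad\text{for all $k\ge1$ and all intervals with }|J|\le n^{-1/2}.
\end{equation}
By Appendix~\ref{app:prelim}, it suffices to prove this for a Brownian motion $X$ and $|J|\le Cn^{-1/2}$.

Fix $k$ and $J$, and let $r\coloneqq\lceil n/k\rceil$. Sums of consecutive entries of $\phi_k$ are bounded by $\sqrt2/\sin(\pi k/2n)\le\sqrt2\,r$. Let $\Xi_i$ be the conditional expectation of $\Xi_n\coloneqq\sum_{l\le n}\phi_k(l)\one_J(X_{t_l})$ given the path up to time $t_i$. With $\varphi_l$ the density of $\mathcal N(0,l)$,
\[
\Xi_i=\sum_{l\le i}\phi_k(l)\one_J(X_{t_l})+\int_{\sqrt n(J-X_{t_i})}\sum_{l=1}^{n-i}\phi_k(i+l)\varphi_l(y)\,dy .
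\]
In the last sum, the terms with $l\le r$ contribute at most $C\sqrt r$. For $l>r$, the sequence $l\mapsto\varphi_l(y)$ is unimodal and bounded by $r^{-1/2}$. By summation by parts, these terms also contribute at most $C\sqrt r$. The domain of integration has length at most $C$, so the integral has modulus at most $C\sqrt r$.

Let $\nu_0\coloneqq0$. Let $\nu_j$ be the index of the $j\lceil\sqrt r\,\rceil$-th visit of $(X_{t_i})_{i\ge1}$ to $J$, or $n$ if there is no such visit. Then $(\Xi_{\nu_j})_j$ is a martingale whose initial value and increments are bounded by $C\sqrt r$. Put $N\coloneqq\lceil\sqrt{n/r}\,\log n\rceil+1$. By Azuma's inequality, with probability at least $1-n^{-10}$,
\[
|\Xi_{\nu_N}|\le C\sqrt{rN\log n}\le C\sqrt n\,k^{-1/4}\log n .
\]
The total number of visits to $J$ is at most $n\sup L\,(|J|+2\omega_n)$. With probability tending to one, this is less than $\sqrt n\log n$ for all our intervals simultaneously, and then $\nu_N=n$.

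Take a union bound over $k$ and over the $\mathcal O(n^8)$ intervals with endpoints in $n^{-3}\mathbb Z\cap[-n,n]$. With probability tending to one, the points $X_{t_i}$ lie in $[-n,n]$ and are more than $n^{-3}$ apart, since each pair is closer with probability at most $n^{-5/2}$. Enlarging an arbitrary interval to one with endpoints on the grid then adds at most two points. This proves \eqref{eq:short}.

\emph{Step 2: general functions.} With high probability, the length of the range $\mathcal R$ of $X$ lies between $n^{-1/2}$ and $C$. Partition $\mathcal R$ into intervals $J$ with lengths in $[\frac12n^{-1/2},n^{-1/2}]$. If $x$ is the left endpoint of $J$, then
\[
g\one_J=g(x)\one_J+\int_Jg'(y)\one_{J\cap(y,\infty)}\,dy,\qquad|g(x)|\le\frac1{|J|}\int_J|g|+\int_J|g'| .
\]
Applying \eqref{eq:short} and summing over $J$ gives
\[
|\langle g(X^n),\phi_k\rangle_n|\le Ck^{-1/4}\log n\,\Big(\int_{\mathcal R}|g|+n^{-1/2}\int_{\mathcal R}|g'|\Big).
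\]
The second term in the brackets is at most $C\,\mathcal E(g,0)^{1/2}$. For the first, Lemma~\ref{lem:disc}(i) yields
\[
\Big(\int_{\mathcal R}|g|\Big)^2\le\int g^2(L+\mu)\int_{\mathcal R}\frac{dx}{L(x)+\mu}\le C\,\mathcal E(g,0)\int_{\mathcal R}\frac{dx}{L(x)+\mu}.
\]
For Brownian motion, (F1) and (F2) show that the last integral has expectation
\[
\int_\R\int_0^\infty\frac{2\varphi_1(|x|+l)}{l+\mu}\,dl\,dx\le C\log n .
\]
It is therefore at most $C\log n$ with high probability, and the same holds for $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Work on the events of Lemmas~\ref{lem:disc} and~\ref{lem:lev}, with $p=n$.

\emph{Step 1: the variance after discarding any set of frequencies.} For a set $S$, let $\theta_1(S)\ge\theta_2(S)\ge\cdots$ be the eigenvalues of $DA_S^{-1}D^*$, and let $\mathcal V(S)$ be their sum. Put $M_S\coloneqq2(|S|+1)\log n$. The form $\langle g,A_Sg\rangle_H$ is the minimum of $\mathcal E(g,u)$ over the span of $(\phi_k)_{k\in S}$. By Lemma~\ref{lem:disc}(ii), it is at least $\K_{M_S}(g)^2/C$.

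Let $\Pi_j$ average over $j$ equal subintervals of $I$. Then $\|h-\Pi_jh\|_{L^2(I)}\le j^{-1/2}\TV(h)$. The functions $g\in H$ for which $\Pi_jg$ is constant form a subspace of codimension $j-1$. On it,
\[
\|Dg\|_{L^2(I)}\le\|g-\Pi_jg\|_{L^2(I)}\le\big(1+\sqrt{M_S/j}\big)\K_{M_S}(g).
\]
The operator $D$ has rank at most $m\le n$. By the min-max principle, for all $S$ simultaneously,
\begin{equation}\label{eq:trace}
\theta_j(S)\le C(1+M_S/j),\qquad\mathcal V(S)\le C\big(m+(|S|+1)\log^2n\big).
\end{equation}

\emph{Step 2: few frequencies are discarded.} Suppose that the algorithm adds $k$ to its current set $S'$, and let $h_k\coloneqq\langle a_k,A_{S'}^{-1}a_k\rangle_H<1$. The Sherman--Morrison formula and the matrix determinant lemma give
\[
\mathcal V(S'\cup\{k\})=\mathcal V(S')+\frac{\|DA_{S'}^{-1}a_k\|^2_{L^2(I)}}{1-h_k},\qquad
\det A_{S'\cup\{k\}}=(1-h_k)\det A_{S'},
\]
where determinants are taken on the span of the $a_k$. From now on, $S$ is the final set. Let $N_1$ be the number of rounds with $h_k>1/(6s)$, and let $N_2\coloneqq|S|-N_1$.

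The first identity gives $N_2\log^3n\le\mathcal V(S)$. The second gives
\[
\frac{N_1}{6s}\le-\log\frac{\det A_S}{\det A_\emptyset}=-\log\det(\Id-\Gamma),\qquad
\Gamma\coloneqq\big(\langle a_k,A_\emptyset^{-1}a_l\rangle_H\big)_{k,l\in S}.
\]
Since $\|g(X^n)\|_n\le\|g\|_H$, the eigenvalues of $\Gamma$ lie in $[0,1/(1+\mu)]$. On this interval, $-\log(1-x)\le Cx\log n$ by convexity. By Lemma~\ref{lem:lev}, $\tr\Gamma\le C\sqrt{|S|}\log^3n$. Together with \eqref{eq:trace}, we obtain
\[
|S|\le Cs\sqrt{|S|}\log^4n+\frac{Cm}{\log^3n}+\frac{C(|S|+1)}{\log n}.
\]
For large $n$ this implies $|S|+1\le C(s^2\log^8n+m/\log^3n)$. By \eqref{eq:trace} again,
\begin{equation}\label{eq:V}
\mathcal V(S)+\theta_1(S)\log n\le C\big(m+s^2\log^{10}n\big).
\end{equation}

\emph{Step 3: hard thresholding contracts.} All vectors are now indexed by $k\notin S$. We have $y_k=\langle a_k,f\rangle_H+o_k+\xi_k$, where $o$ is $s$-sparse. Because $S$ depends on $X$ only, the $\xi_k$ are independent $\mathcal N(0,\sigma^2/n)$ variables. Moreover,
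\begin{equation}\label{eq:ridge}
g_S(v)-f=A_S^{-1}\Big(\sum_{k\notin S}(o_k-v_k+\xi_k)a_k-\mu f\Big).
\end{equation}
Let $\Theta\coloneqq(\langle a_k,A_S^{-1}a_l\rangle_H)_{k,l\notin S}$. Then $0\preceq\Theta\preceq\Id$. By the stopping rule and the Cauchy--Schwarz inequality, all entries of $\Theta$ have modulus at most $1/(6s)$. By \eqref{eq:ridge}, the argument of $\mathrm{HT}_s$ is $o+\Theta(v-o)+z$, where
\[
z_k\coloneqq((\Id-\Theta)\xi)_k+\mu\langle a_k,A_S^{-1}f\rangle_H .
\]
As $A_S\succeq\mu\Id$, the second summand has modulus at most $B\sqrt\mu$. So with probability tending to one, $\|z\|_\infty\le(2\sigma+B)\sqrt\mu$ and $\|\eta\|_n\le2\sigma$.

For every vector $e$, we have $\|\mathrm{HT}_s(o+e)-o\|_1\le3s\|e\|_\infty$. Indeed, each kept entry has error at most $\|e\|_\infty$. If an entry $k$ in the support of $o$ is dropped, then an entry outside the support is kept, and so $|o_k|\le2\|e\|_\infty$. One iteration $v\mapsto v^+$ therefore satisfies
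\[
\|v^+-o\|_1\le\tfrac12\|v-o\|_1+3s\|z\|_\infty .
\]
Initially $\|v-o\|_1=\|o\|_1\le\sqrt s\,(\|Y^n\|_n+B+2\sigma)$. After the prescribed number of iterations,
\begin{equation}\label{eq:l1}
\|v-o\|_1\le C(1+\sigma+B)\,s\sqrt\mu .
\end{equation}

\emph{Step 4: the error.} Apply $D$ to \eqref{eq:ridge}. By the stopping rule, the contribution of $o-v$ has norm at most $\|o-v\|_1\log^{3/2}n$. The contribution of $\xi$ has second moment at most $\sigma^2\mathcal V(S)/n$. The contribution of $\mu f$ has norm at most $B\sqrt{\mu\,\theta_1(S)}$. The theorem follows from \eqref{eq:split}, \eqref{eq:V}, \eqref{eq:l1} and Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the bound for each of the two terms separately. Note that $p_0\coloneqq\P[\Omega_I]$ is a positive constant. We allow the estimator to use the whole path of $X$.

\paragraph{The first term.}
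Take $U=0$, and let $f,\tilde f$ vanish outside $I$. Given $\Omega_I$, the Kullback--Leibler divergence between the corresponding laws is at most
\[
\frac1{2p_0}\sum_{i=1}^n\E(f-\tilde f)^2(X_{t_i})\le\frac1{2p_0}\sum_{i=1}^n\frac{\|f-\tilde f\|_{L^2(I)}^2}{\sqrt{2\pi t_i}}\le Cn\|f-\tilde f\|^2_{L^2(I)} .
\]
We use the standard construction \citep[Section~2.6]{tsybakov}. Place $K=\lceil n^{1/(2\alpha+1)}\rceil$ disjoint smooth bumps in $I$, each of width $1/K$, height $c'K^{-\alpha}$ and integral zero. By the Varshamov--Gilbert bound, there are $2^{K/8}$ sums of bumps whose mutual $\|\cdot\|_I$-distances are of order $c'K^{-\alpha}$. For small $c'$, they lie in $\mathcal H^\alpha$ and their divergences are at most $Cc'^2K$. Fano's inequality gives the first term.

\paragraph{The second term.}
We compare $f_0=0$ with $f_1(x)=\beta x$, where $\beta\coloneqq\vartheta\min\{1,s/(\sqrt n\log^2n)\}$ and $\vartheta>0$ is a small constant. Put $d_k\coloneqq\beta\sqrt n\langle X^n,\phi_k\rangle_n$ and $o_k\coloneqq\sqrt n\langle U^n,\phi_k\rangle_n$. Under $f_j$ and given $(X,U)$, the variables $\sqrt n\,y_k$ are independent with laws $\mathcal N(jd_k+o_k,1)$.

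For $k\ge1$, summation by parts writes $\langle X^n,\phi_k\rangle_n$ as a combination of the increments of $X$ with coefficients bounded by $\sqrt2/k$. Its variance is thus at most $8/(k+1)^2$, which also holds for $k=0$. Hence the event
\[
\mathcal D\coloneqq\big\{|d_k|\le6\beta\sqrt{n\log n}/(k+1)\text{ for all }k\big\}
\]
has probability at least $1-2/n$.

Fix a real Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Define
\[
\tau\coloneqq3\sqrt{\log n},\qquad\chi_\tau(x)\coloneqq\tau\chi(\tau x),\qquad
\epsilon_k\coloneqq\min\Big\{1,\frac{9\|\chi'\|_1\,\beta\sqrt n\log n}{k+1}\Big\}.
\]
The signed measure $\nu_k\coloneqq(1-\epsilon_k)(\delta_{d_k}-\delta_0)*\chi_\tau$ has total mass zero. On $\mathcal D$, its norm is at most $(1-\epsilon_k)|d_k|\tau\|\chi'\|_1\le2\epsilon_k$. Therefore $\nu_k=\epsilon_k(\pi_k^0-\pi_k^1)$ for two probability measures, obtained by completing $\nu_k^\pm/\epsilon_k$ with an atom at zero.

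Include each $k$ in $G$ with probability $\epsilon_k$, independently across $k$ and independently of $X$. Off $\mathcal D$, set $U^n=0$. On $\mathcal D$ and under $f_j$, set $o_k=0$ for $k\notin G$, and draw $jd_k+o_k$ independently from $\pi_k^j$ for $k\in G$.

Given a path in $\mathcal D$, the variables $\sqrt n\,y_k$ are independent under both hypotheses. Their densities differ by
\[
\big[(1-\epsilon_k)(\delta_{d_k}-\delta_0)-\nu_k\big]*\varphi_1=(1-\epsilon_k)(\delta_{d_k}-\delta_0)*F,\qquad F\coloneqq\varphi_1-\chi_\tau*\varphi_1 .
\]
The Fourier transform $\hat F(\xi)=e^{-\xi^2/2}(1-\hat\chi(\xi/\tau))$ vanishes on $[-\tau,\tau]$. Hence
\[
\|F\|_1\le C(\|\hat F\|_2+\|\hat F'\|_2)\le Ce^{-\tau^2/4}\le Cn^{-2}.
\]
Summing over $k$, the two joint laws of $(X,Y^n)$ are within total variation distance $C/n$.

Finally, $\E|G|\le C\beta\sqrt n\log^2n\le C\vartheta s$. Replacing $G$ by $\emptyset$ whenever $|G|>s$ therefore changes each law by at most $C\vartheta$. Given $\Omega_I$, the resulting laws are within distance $C(\vartheta+1/n)/p_0$, which is at most $1/2$ for small $\vartheta$ and large $n$.

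Since $\|f_1-f_0\|_I=\beta/\sqrt{12}$, every estimator has error at least $\beta/(2\sqrt{12})$ with conditional probability at least $1/4$ under one of these two laws. That law is a mixture over sets $G$ of size at most $s$, with weights that do not depend on $X$. So the same bound holds for one deterministic $G$. \qed

\end{document}
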